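# Cost Distributions and Computable Turnpikes for Risk-Sensitive Control of Fully Observed, Finite-State Markov Decision Processes with Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the exact solution of the discounted risk-sensitive control problem for fully observed, finite-state Markov Decision Processes (MDPs). An optimal policy is known to become stationary after finitely many steps. We show that, for rational data, the stationary tail and a time by which it is reached can be computed, in polynomial time when the number of states is fixed. The obstacle is to recognize when two discounted costs have the same distribution, and we prove three results on this question. In a Markov chain with $n$ states and real data, it suffices to compare $3^{n^2}$ moments. Outside a countable set of discount factors, determined by the cost values, equal distributions of the discounted cost force equal distributions of the entire cost sequence. For integer costs and rational probabilities, equality can be decided in pseudo-polynomial time for every rational discount factor. In contrast, the large-risk limit of the optimal controls is not computable, even with a fixed, sufficiently large number of states.

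**Key Words:** Risk-Sensitive Control, Markov Decision Processes, Turnpike Theorems, Moment Optimality, Identifiability, Decidability

## 1 Introduction

A discounted risk-neutral control problem with finitely many states and controls has a stationary optimal policy, and a finite computation finds it. In risk-sensitive control, one minimizes the expected exponential of the total cost. Discounting then reduces the effective risk parameter at each step, so that the optimal control depends on time. An exact solution must therefore specify infinitely many decision rules.

The risk-sensitive criterion for MDPs goes back to [HM72], and the discounted dynamic programming equations are given in [CS87]. Coraluppi and Marcus [CM99] extend them to partial observations and connect them to minimax control through the large-risk limit. They point out that the optimal policies are hard to determine, and turn to truncation and to recursive criteria with stationary solutions. Recent algorithms include an approximation scheme for the infinite horizon [HPG23] and a parametric method for the finite horizon [MBGV25].

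The main structural result is due to Jaquette [Jaq73], [Jaq76]; see also [BPS26]. With full observations, one stationary policy is optimal for all sufficiently small risk parameters. Hence some optimal policy follows it after a finite time, called a turnpike. This policy minimizes the moments of the cost lexicographically, and is found by eliminating controls one moment at a time. Only finitely many eliminations can occur. However, we know of no earlier bound on the number of moments needed, and no earlier test which recognizes that the surviving controls will stay tied forever. For Blackwell optimality, the corresponding bound is a classical result of [Vei69].

A permanent tie means that two discounted costs have the same distribution. Equality of the distributions of two cost *sequences* can be tested in polynomial time [Tze92], and undiscounted totals are treated in [KMO+13]. Exact questions about discounted sums have proved harder. It is open whether one can decide if a given rational number is a discounted sum of given costs [BHO15]. A stochastic version is solved in [BGR+26], where the exact computation of the distribution function is left open.

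In this paper, we show that in a finite Markov chain with real data, equality of cost distributions is settled by an explicit number of moments that depends only on the number of states (Theorem 1). Under an arithmetic condition on the discount factor and the costs, it holds only if the cost sequences have the same distribution (Theorem 2). For integer costs and rational data, we decide it in pseudo-polynomial time without that condition (Theorem 3). As a consequence, the stationary tail and a turnpike are computable for every fully observed finite MDP with rational data (Theorem 4).

Further, we show that there is no such result at the minimax end. For fully observed MDPs with rational data, no algorithm decides whether the optimal control at a state converges in the large-risk limit, and none finds the limit when it exists (Theorem 5). We illustrate the results with a machine replacement problem and with examples that mark their scope.

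## 2 Risk-Sensitive Control and the Distribution of the Cost

We consider a fully observed MDP with a state space $X$ of cardinality $n$, a finite control space $U$, transition matrices $P(u)$, costs $c(x,u)\ge 0$, and discount factor $0<\beta<1$. Let $\|c\|$ be the largest cost and let $K=\max\{1,\|c\|/(1-\beta)\}$. The total cost $C=\sum_{k\ge0}\beta^kc(x_k,u_k)$ lies in $[0,K]$. When the data are rational, $L$ denotes the length of their binary encoding.

For $\gamma>0$, the risk-sensitive value function is

$$w^\gamma(x)=\inf_\mu E^\mu_x[e^{\gamma C}], \tag{1}$$

where $\mu$ ranges over non-anticipative policies. It satisfies (see [CS87])

$$w^\gamma(x)=\min_{u\in U}\; e^{\gamma c(x,u)}\sum_yP_{xy}(u)\,w^{\beta\gamma}(y). \tag{2}$$

We call a control *$\gamma$-optimal at $x$* if it attains this minimum. Since $w^\gamma\to1$ as $\gamma\to0$, iterating (2) shows that a policy is optimal if it uses $\beta^k\gamma$-optimal controls at each time $k$.

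For the rest of this section and in Section 3 there is no control. We have a Markov chain with $n$ states, transition matrix $P$ and costs $c(x)$. The column vector $f(t)$ with components $E_x[e^{tC}]$ is an entire function of $t$, and

$$f(t)=A(t)f(\beta t),\qquad A(t)=\mathrm{diag}(e^{tc(x)})\,P,\qquad f(0)=\mathbf 1. \tag{3}$$

We compare two initial distributions $\pi\neq\pi'$. Two different chains can be compared by forming their disjoint union. Put $a=\pi-\pi'$ and $g(t)=af(t)$. The derivatives of $g$ at $0$ are the differences of the moments of $C$. Since $C$ is bounded, its two distributions agree if and only if $g\equiv0$.

For a row vector $r$ of formal Laurent series, define $(\Phi r)(t)=r(t/\beta)A(t/\beta)$, and let $r_k=\Phi^ka$. With $S_k=\sum_{l<k}\beta^lc(x_l)$, induction gives

$$r_k(t)[y]=\sum_xa_x\,E_x\big[\exp(t\beta^{-k}S_k)\,1_{\{x_k=y\}}\big], \tag{4}$$

$$r_k(t)f(t)=g(t/\beta^k). \tag{5}$$

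Let $\rho\le n$ be the largest integer such that $r_0,\dots,r_{\rho-1}$ are linearly independent over the field of real formal Laurent series. Let $\Lambda(t)$ be the matrix with these rows, and let $W$ be their span.

**Lemma 1 (Invariant Subspace).** We have $\Phi W\subset W$, and $r_k\in W$ for all $k$. If $g\equiv0$, then $rf=0$ for every $r\in W$.

**Proof.** By maximality, $r_\rho\in W$. The map $\Phi$ is additive, and $\Phi(\varphi r)=\varphi(t/\beta)\Phi r$ for a scalar $\varphi$. This gives the first two claims, and the last follows from (5). □

We will twice use the following consequence of the Smith normal form. Over a principal ideal domain, a $\rho\times n$ matrix of rank $\rho$ can be written as $GB$, where $G$ is square, $\det G\ne0$, and $B$ has a right inverse over the domain.

The first result bounds the number of moments that can agree for two different distributions. The use of a determinant is modelled on zero estimates in transcendence theory (see e.g. [Nis96]). The bound is independent of the data because $P$ is stochastic. Define

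$$M(n)=\prod_{s=1}^{n-1}\binom{n+s-1}{s}\le 2^{3n^2/2}\le3^{n^2}.$$

**Theorem 1 (Moment Bound).** Consider a Markov chain with $n$ states and arbitrary real data. If the moments of $C$ of all orders less than $M(n)$ agree under $\pi$ and $\pi'$, then $C$ has the same distribution under $\pi$ and $\pi'$.

**Proof.** Write $M=M(n)$, so that $g=O(t^M)$. Choose a nonzero $\rho\times\rho$ minor of $\Lambda$. By (4), it is a linear combination of functions $e^{\lambda t}$ with

$$\lambda=\sum_{l=1}^{\rho-1}\beta^{-l}\sigma_l,$$

where $\sigma_l$ is a sum of $\rho-l$ costs, with repetitions allowed. There are at most $M$ such exponents. By the Vandermonde determinant, the minor vanishes at $0$ to order at most $M-1$.

Factor $\Lambda=GB$ over the ring $\mathbb R[[t]]$, with $BB^+=I$. Then $\det G$ divides the minor, so its order is at most $M-1$. Let $h=Bf$. By (5), $Gh=\Lambda f=O(t^M)$. Multiplying by the adjugate of $G$, we find $(\det G)h=O(t^M)$. Thus $h(0)=0$.

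The rows of $B$ form a basis of $W$. By Lemma 1, $\Phi B=HB$, where $H=(\Phi B)B^+$ has power series entries. Setting $t=0$ gives $B(0)P=H(0)B(0)$. It follows that

$$H(0)^k=B(0)P^kB^+(0)$$

is bounded in $k$. On the other hand, (3) gives

$$h(t/\beta)=B(t/\beta)A(t/\beta)f(t)=H(t)h(t).$$

Suppose that $h\ne0$, and let $h_jt^j$ be its lowest term. Then $j\ge1$ and $H(0)h_j=\beta^{-j}h_j$, which contradicts boundedness. Hence $h=0$, so $\Lambda f=0$. The first component of $\Lambda f$ is $g$. □

We next ask how two cost distributions can be equal. Let $\Gamma$ be the additive group generated by the differences of the costs, and consider the following condition, in which sums are finite.

**(I)** No nonzero difference of two costs belongs to $\beta\Gamma+\beta^2\Gamma+\beta^3\Gamma+\cdots$.

**Theorem 2 (Identifiability).** Consider a finite Markov chain with real data that satisfies (I). Then $C$ has the same distribution under $\pi$ and $\pi'$ if and only if the sequence $(c(x_k))_{k\ge0}$ does.

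**Proof.** One direction is clear. For the other, assume $g\equiv0$. Subtracting the smallest cost from all costs shifts $C$ by a constant, so we may assume that the costs lie in $\Gamma$. By (4), all exponents occurring in $\Lambda$ then lie in the group $\Gamma_n=\sum_{l=1}^n\beta^{-l}\Gamma$.

Fix $k>n$. Write $r_k=\sum_\kappa r_{k,\kappa}$, where $r_{k,\kappa}$ collects the terms of (4) whose exponent lies in the coset $\kappa\in\mathbb R/\Gamma_n$. Append $r_k$ to $\Lambda$ as a last row. By Lemma 1, every minor of size $\rho+1$ vanishes.

The part of such a minor with exponents in $\kappa$ is the same minor with $r_{k,\kappa}$ in place of $r_k$. Distinct exponentials are linearly independent, so each part vanishes. Therefore $r_{k,\kappa}\in W$, and $r_{k,\kappa}f=0$. At $t=0$ this reads

$$\sum_xa_x\,pr_x(\beta^{-k}S_k\in\kappa)=0.$$

Thus the class of $S_k$ modulo $\beta^k\Gamma_n$ has the same distribution under $\pi$ and $\pi'$.

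This class determines the first $k-n$ costs. Indeed, suppose that two cost sequences give the same class and first differ at a time $j<k-n$. Dividing their difference by $\beta^j$, we obtain a violation of (I). Since $k$ is arbitrary, all finite-dimensional distributions agree. □

For given costs, (I) fails for only countably many $\beta$, since a failure is a nontrivial polynomial equation with coefficients in $\Gamma$. It holds in particular in the following cases.

- The costs are integers, $\beta=p/q$ in lowest terms, and distinct costs are incongruent modulo $p$. Clearing denominators shows that an integer in $\beta\mathbb Z+\beta^2\mathbb Z+\cdots$ is divisible by $p$.
- The costs are $0$ and $1$, and $1/\beta$ is not an algebraic integer.

For example, take $\beta=0.99$ and costs in $\{0,\dots,98\}$. A great many cost sequences have the same discounted sum. Nevertheless, among finite Markov chains, the distribution of this one number determines the distribution of the whole sequence.

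## 3 An Equality Test

Theorem 1 makes equality decidable for rational data, but at exponential cost. We now give a faster test, which does not require (I). It computes a squared norm by running two copies of the chain, as is done for probabilistic automata [CMR07] and for dilation equations [Eir92]. We first smooth the distributions with random digits in a rational base. This choice is suggested by the number systems of [AFS08] and the tiles of [ST15].

**Theorem 3 (Equality Test).** Let the costs be non-negative integers, and let $P$, $\pi$, $\pi'$ and $\beta$ be rational. Whether $C$ has the same distribution under $\pi$ and $\pi'$ can be decided in time polynomial in $L$ and $\|c\|$.

**Proof.** Write $\beta=p/q$ in lowest terms. If $p>\|c\|$, then (I) holds. By Theorem 2, it then suffices to test whether $\pi$ and $\pi'$ give the same probability to each finite cost sequence. This is the equivalence problem for probabilistic automata, which is solvable in polynomial time [Tze92]. From now on, assume $p\le\|c\|$.

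Let $\xi_0,\xi_1,\dots$ be uniform on $\{0,\dots,q-1\}$, independent of each other and of the chain. Let $Z_k=\sum_{l<k}\beta^l\xi_l$. The residue of $q^{k-1}Z_k$ modulo $q$ determines $\xi_{k-1}$, so by induction $Z_k$ determines all $k$ digits. Hence $Z_k$ is uniform on a set $\mathcal Z_k\subset q^{1-k}\mathbb Z$ of cardinality $q^k$. Define

$$D_k=q^k\sum_s\Big(\sum_xa_x\,pr_x(S_k+Z_k=s)\Big)^2. \tag{6}$$

Since $\|a\|_1\le2$, the triangle inequality in $\ell^2$ gives $D_k\le4$. Let

$$g_k(t)=\sum_xa_xE_x[e^{tS_k}]=r_k(\beta^kt)\mathbf 1,\qquad \tau_k(\theta)=E[e^{i\theta Z_k}].$$

For $k\ge1$, Parseval's identity gives

$$D_k=\frac q{2\pi}\int_{|\theta|\le\pi q^{k-1}}|g_k(i\theta)|^2\,|\tau_k(\theta)|^2\,d\theta. \tag{7}$$

*Step 1: if $g\not\equiv0$, then $\liminf D_k>0$.* On $[-1,1]$, the product $g_k(i\theta)\tau_k(\theta)$ converges uniformly to a product of two nonzero entire functions. The claim follows from (7).

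*Step 2: if $g\equiv0$, then $D_k=O(\beta^k)$.* Let $\omega=q/p^n$. The numbers $\beta^{-1},\dots,\beta^{-n}$ are positive integer multiples of $\omega$, so $\Lambda$ is a polynomial in $z=e^{\omega t}$. Factor it over $\mathbb R[z]$ as $G(z)B(z)$, with $BB^+=I$. From $\Lambda f=0$ we obtain $B(e^{\omega t})f(t)=0$, and hence $B(1)\mathbf 1=0$. The polynomial vector

$$v(z)=\mathbf 1-B^+(z)B(z)\mathbf 1$$

therefore satisfies $Bv=0$ and $v(1)=\mathbf 1$. Since $r_k\in W$, the entire function $r_k(t)v(e^{\omega t})$ vanishes identically. Thus

$$g_k(t)=r_k(\beta^kt)\big[\mathbf 1-v(e^{\omega\beta^kt})\big].$$

For imaginary $t$, (4) gives $\|r_k(t)\|_1\le2$. Also, $v$ is Lipschitz on the unit circle. So there is a constant $K_1$, independent of $k$ and of $\theta\in\mathbb R$, such that

$$|g_k(i\theta)|\le K_1\,|e^{i\theta\omega\beta^k}-1|. \tag{8}$$

Let $\epsilon_k(s)=q^{-k}|\mathcal Z_k\,\triangle\,(\mathcal Z_k+s)|=2\,pr(Z_k+s\notin\mathcal Z_k)$. This function of $s$ is even and subadditive. For $k\ge n$ we have $\omega\beta^k\in q^{1-k}\mathbb Z$. Inserting (8) in (7) and using Parseval's identity again, we obtain

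$$D_k\le K_1^2\,\epsilon_k(\omega\beta^k). \tag{9}$$

To estimate $\epsilon_k(\beta^j)$ for $0\le j<k$, add $1$ to the digit $\xi_j$ and propagate the carry by means of $q\beta^l=p\beta^{l-1}$. The carries are

$$e_j=1,\qquad e_{l-1}=p\,\lfloor(\xi_l+e_l)/q\rfloor,\qquad l=j,\dots,0.$$

They are non-negative integers, and $e_l$ is independent of $\xi_l$. Since $\sum_{\xi=0}^{q-1}\lfloor(\xi+e)/q\rfloor=e$, we have $E[e_{l-1}]=\beta E[e_l]$. If $e_{-1}=0$, then $Z_k+\beta^j\in\mathcal Z_k$. Hence $\epsilon_k(\beta^j)\le2\beta^{j+1}$.

Finally, $\beta^{-1}=\omega p^{n-1}$ and $\beta^{-n}=\omega q^{n-1}$. As $p$ and $q$ are coprime, $\omega=b_1\beta^{-1}+b_2\beta^{-n}$ for some integers $b_1,b_2$. Therefore

$$\epsilon_k(\omega\beta^k)\le|b_1|\,\epsilon_k(\beta^{k-1})+|b_2|\,\epsilon_k(\beta^{k-n})=O(\beta^k),$$

and the claim follows from (9).

*Step 3: computation.* Take a second, independent copy of the chain and the digits, and put $\eta_l=c(x_l)-c(x_l')+\xi_l-\xi_l'$. Expanding (6), we have

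$$D_k=q^k\sum_{x,x'}a_xa_{x'}\,pr_{x,x'}\Big(\sum_{l<k}\eta_l\beta^l=0\Big).$$

By Gauss's lemma, the sum vanishes exactly when $p-qz$ divides $\sum_l\eta_lz^l$ in $\mathbb Z[z]$. Equivalently, there are integers $b_l$, necessarily unique, with

$$b_{-1}=b_{k-1}=0,\qquad\eta_l=pb_l-qb_{l-1},\qquad 0\le l<k.$$

These equations imply $(q-p)\max_l|b_l|\le\|c\|+q$. Since $p\le\|c\|$, it follows that $|b_l|\le2\|c\|+1$.

Define a matrix $T$ on the triples $(x,x',b)$ with $|b|\le2\|c\|+1$ by

$$T_{(x,x',b),(y,y',b')}=\frac1q\,P_{xy}P_{x'y'}\max\big\{0,\;q-|pb'-qb-c(x)+c(x')|\big\}.$$

Let $\zeta$ be the indicator vector of $b=0$, and let $\alpha[x,x',b]=a_xa_{x'}1_{\{b=0\}}$. Then $D_k=\alpha T^k\zeta$, so

$$\sum_{k\ge0}D_kz^k=\alpha(I-zT)^{-1}\zeta. \tag{10}$$

The series converges for $|z|<1$. By Steps 1 and 2, this rational function has a pole at $z=1$ if and only if the two distributions differ. The matrix $T$ has order $n^2(4\|c\|+3)$. We can therefore compute the numerator and denominator of (10) as determinants, and compare their orders at $1$, in the stated time. □

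## 4 The Infinite Horizon

We return to the control problem, and recall the elimination scheme of [Jaq73]. Let $m_0\equiv1$ and $U_0(x)=U$. For $j\ge1$, let $m_j$ solve

$$m_j(x)=\min_{u\in U_{j-1}(x)}Q_j(x,u), \tag{11}$$

$$Q_j(x,u)=\sum_{i=0}^j\binom ji\,c(x,u)^{j-i}\beta^i\sum_yP_{xy}(u)\,m_i(y),$$

and let $U_j(x)$ be the set of minimizers. Equation (11) is a risk-neutral optimality equation with discount factor $\beta^j$, so its solution is unique.

Let $j^\star$ be the last step at which a control is eliminated, with $j^\star=0$ if there is none. Let $\delta$ be the minimum of $1$ and all the gaps $Q_j(x,u)-m_j(x)$ with $u\in U_{j-1}(x)\setminus U_j(x)$. Define

$$\gamma_0=\frac{\delta}{3K^{j^\star+1}},\qquad N(\gamma)=\max\Big\{0,\Big\lceil\frac{\log(\gamma/\gamma_0)}{\log(1/\beta)}\Big\rceil\Big\}. \tag{12}$$

The existence of a stationary tail in the next result is Jaquette's theorem. Our contribution is the bound on $j^\star$ and the algorithms.

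**Theorem 4 (Computable Turnpike).** Consider a fully observed MDP with $n$ states and finitely many controls.

(a) For arbitrary real data, $j^\star<M(n+1)$. For $0<\gamma\le\gamma_0$, the $\gamma$-optimal controls at $x$ are exactly those in $U_{j^\star}(x)$. If $d$ is a decision rule that selects from these sets, then for every $\gamma>0$ some optimal policy uses $d$ at all times $k\ge N(\gamma)$.

(b) For rational data, the sets $U_{j^\star}(x)$ and the number $\gamma_0$ can be computed in time $2^{O(n^2)}L^{O(1)}$. Moreover, $\log(1/\gamma_0)=O(n(j^\star+1)^2L)$.

(c) If in addition the costs are integers, the computation can be done in time polynomial in $L$, $\|c\|$ and $j^\star$.

**Proof.** Let $d$ select from the sets $U_j(x)$, and let $f_d$ be the function (3) for the resulting chain. Define

$$\Delta_{x,u}(t)=e^{tc(x,u)}\sum_yP_{xy}(u)f_d(\beta t)[y]-f_d(t)[x].$$

Differentiating (3) and using induction, we see that the first $j$ moments of $C$ under $d$ are $m_1,\dots,m_j$. Hence

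$$\Delta_{x,u}(0)=0,\qquad\Delta^{(i)}_{x,u}(0)=Q_i(x,u)-m_i(x),\qquad1\le i\le j. \tag{13}$$

We claim that

$$j\ge j^\star\iff\Delta_{x,u}\equiv0\ \text{ for all }x\in X,\ u\in U_j(x). \tag{14}$$

If $j\ge j^\star$, then $d(x)$ and $u$ survive every step, and (13) shows that all derivatives vanish. Conversely, suppose that these functions vanish. By induction on $i>j$, the $i$th moments under $d$ solve (11) with all remaining controls tied. Thus no further control is eliminated.

Now add to the chain of $d$ one state with cost $c(x,u)$ and transition probabilities $P_{xy}(u)$. Then $\Delta_{x,u}$ is the function $g$ that compares the new state with $x$. For $j=M(n+1)-1$, (13) and Theorem 1 give the right side of (14). Hence $j^\star<M(n+1)$.

Next let $j=j^\star$, and let $u$ be eliminated at $x$ in step $i$. Every $l$th moment of the cost lies in $[0,K^l]$. For $0<t\le\gamma_0$ we have $tK\le1$, and so

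$$\Delta_{x,u}(t)\ge\frac{\delta t^i}{i!}-\sum_{l>i}\frac{(tK)^l}{l!}\ge\frac{t^i}{i!}\big[\delta-K^i(e^{tK}-1)\big]\ge\frac{t^i}{i!}\big[\delta-2tK^{i+1}\big]>0.$$

Thus all the functions $\Delta_{x,u}$ are non-negative on $(0,\gamma_0]$. Iterating this inequality, we obtain for any policy $\mu$ and any $\gamma\le\gamma_0$

$$f_d(\gamma)[x]\le E_x^\mu\Big[\exp\Big(\gamma\sum_{l<k}\beta^lc(x_l,u_l)\Big)f_d(\beta^k\gamma)[x_k]\Big].$$

The right side tends to $E_x^\mu[e^{\gamma C}]$. Hence $f_d(\gamma)=w^\gamma$, and $u$ is $\gamma$-optimal exactly when $\Delta_{x,u}(\gamma)=0$. Since $\beta^k\gamma\le\gamma_0$ for any $\gamma>0$ and $k\ge N(\gamma)$, part (a) follows.

For rational data, let $D\le2^L$ be a common denominator. Under a minimizing rule $d$, (11) is a linear system with matrix $I-\beta^jP_d$. After multiplication by $D^{j+1}$, all its coefficients are integers, and its determinant has absolute value at most $(2D^{j+1})^n$. By induction, $m_0,\dots,m_j$ have a common denominator with $O(nj^2L)$ bits. Since $m_i\le K^i$, the numerators and the gaps obey the same bound on their length. This gives the estimate for $\gamma_0$.

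Each equation (11) can be solved by linear programming, so $j$ steps take time polynomial in $j$ and $L$. Running $M(n+1)$ steps proves (b). For (c), test the right side of (14) by Theorem 3 for $j=0,1,\dots$, and stop when it holds. □

The finitely many controls before the turnpike can be found by backward induction, subject to one restriction.

**Corollary 1 (Exact Synthesis).** There is a procedure that takes a fully observed finite MDP with rational data and a rational $\gamma>0$, and, if it halts, returns an exactly optimal policy $(d_0,\dots,d_{N-1},d,d,\dots)$. For each MDP, it halts for all rational $\gamma$ outside a set that has finitely many points in each bounded interval.

**Proof.** Compute $d$ and $N=N(\gamma)$. Suppose that optimal rules are known for all times after $k$. Using a control at $x$ and then following these rules defines a finite Markov chain, with the time up to $N$ included in the state. By Theorem 1, we can group the controls at $x$ according to their cost distributions.

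Evaluate the moment generating functions of the groups at $\beta^k\gamma$ with increasing precision, until one is seen to be the smallest. Then choose $d_k(x)$ from that group. This halts unless $\beta^k\gamma$ is a zero of the difference of two distinct entire functions. For $\gamma$ in a bounded interval, $N$ is bounded. So there are finitely many such differences, each with finitely many zeros there. □

We do not know how to remove the exceptional set. It arises when two different distributions happen to have the same exponential moment at the given risk parameter.

## 5 The Large-Risk Limit

Theorem 4 computes the limit of the $\gamma$-optimal controls as $\gamma\to0$. As $\gamma\to\infty$, the objective $\frac1\gamma\log E[e^{\gamma C}]$ tends to the minimax objective [CM99]. One might hope to compute, in the same way, the minimax controls selected in this limit. We show that this is impossible.

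The proof represents signed numbers by differences of values, much as in the analysis of value iteration in [BKN+19]. It then simulates a machine by a recurrent piecewise linear network, following [SS95].

We fix a two-counter machine for which it is undecidable whether it halts from the counter values $(N,0)$; see [Min67]. Its instructions increment a counter, decrement a counter known to be positive, branch on a zero test, or halt. We may assume that there is one halting instruction.

**Theorem 5 (Undecidability of the Large-Risk Limit).** There is an integer $n_0$ with the following property. Given a rational $0<\beta<1$ and an integer $N\ge0$, one can construct a fully observed MDP with $n_0$ states, controls $\{0,1\}$, costs in $\{0,1,2\}$, rational probabilities, and two states $x',x''$ such that:

(a) If the machine does not halt on $N$, then $0$ is the only $\gamma$-optimal control at $x'$ and at $x''$, for every $\gamma>0$.

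(b) If it halts, then $1$ is the only $\gamma$-optimal control at $x'$ for all large $\gamma$. At $x''$, each control is the only $\gamma$-optimal one for arbitrarily large values of $\gamma$.

Consequently, for each fixed rational $\beta$, no algorithm decides whether the optimal control at a given state converges as $\gamma\to\infty$. Nor can an algorithm compute the limit when it is promised to exist.

**Proof.** *Signals.* Take three states $o_0,o_1,o_2$ with costs $0,1,2$, all leading to $o_0$. All other states have cost zero. A *signal* is a difference $s_j(\gamma)=w^\gamma(j^+)-w^\gamma(j^-)$ for a designated pair of states. The pairs $(o_1,o_0)$ and $(o_2,o_0)$ give $s_A=e^\gamma-1$ and $s_B=e^{2\gamma}-1$.

Let $b(s)=\sum_jb_js_j$ be a linear form with $\sum_j|b_j|\le1$. Let $\Pi(b)$ be the distribution that puts mass $|b_j|$ on $j^+$ if $b_j>0$ and on $j^-$ if $b_j<0$, and the remaining mass on $o_0$. Then

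$$\Pi(b)\,w^\gamma-\Pi(-b)\,w^\gamma=b(s(\gamma)). \tag{15}$$

We will specify finitely many rational forms, and multiply all of them by one rational $\kappa>0$ small enough to meet the normalization. A *unit* $i$ with form $b$ is a new pair of states. At $i^+$, both controls use $\Pi(\kappa b)$. At $i^-$, the two controls use $\Pi(\kappa b)$ and $\Pi(-\kappa b)$. By (2) and (15),

$$s_i(\gamma)=\kappa\max\{0,\,b(s(\beta\gamma))\}. \tag{16}$$

Thus the signals evolve by a recurrence along each *progression* $\gamma_k=\beta^{-k}\gamma$, $k\in\mathbb Z$. They tend to zero as $k\to-\infty$.

*Triggers.* A unit with form $s_B-\lambda s_A$ has the signal

$$\kappa(e^{\beta\gamma}-1)\max\{0,\,e^{\beta\gamma}+1-\lambda\}.$$

Take three such units with equally spaced rationals $\lambda_1<\lambda_2<\lambda_3$, and combine their signals with weights $1,-2,1$. The result is positive when $\lambda_1<e^{\beta\gamma}+1<\lambda_3$, and zero otherwise.

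In this way we obtain two forms $\psi_1,\psi_2$ that are positive on open intervals

$$I_1\supset[1,\beta^{-1/2}],\qquad I_2\supset[\beta^{-1/2},\beta^{-1}],$$

respectively, and zero elsewhere. We choose each interval so that the ratio of its endpoints is less than $1/\beta$. Every progression meets $I_1\cup I_2$, and meets each interval at most once. Each interval is missed by some progression.

*The machine.* Give each instruction a triple of units. At an instruction with counter values $n_1,n_2$, its triple is to carry

$$(u,x,y)=\alpha\,(1,2^{-n_1},2^{-n_2})\quad\text{for some }\alpha>0,$$

while the other units of the machine carry zero. The forms of a triple are the sums of the contributions sent to it, which are as follows.

- An increment or decrement sends its triple to its successor, with the relevant component halved or doubled.
- The halting instruction sends its triple to itself.
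- A test of the first counter uses four extra units with forms $u,\,x,\,y,\,2x-u$. Call their signals $\bar u,\bar x,\bar y,\bar z$. Then $\bar z=\bar u$ if the counter is zero, and $\bar z=0$ otherwise. Two further triples have the forms
$$(\bar u-\bar z,\ \bar x-\bar z,\ \bar y-\bar z),\qquad(\bar z,\ \bar x-\bar u+\bar z,\ \bar y-\bar u+\bar z).$$
They are sent to the successors for a positive and for a zero counter, respectively. Since $\bar x,\bar y\le\bar u$, by (16) the correct one carries the configuration and the other carries zero. Tests of the second counter are symmetric.

The factor $\kappa$ affects only $\alpha$. Use two copies of this network. In copy $\nu$, add $\psi_\nu\cdot(1,2^{-N},1)$ to the forms of the initial instruction.

Until its trigger fires, the largest signal of a copy cannot increase along a progression. It tends to zero as $k\to-\infty$, so it is zero. If $\gamma_k\in I_\nu$, then copy $\nu$ holds the initial configuration at $\gamma_{k+1}$ and simulates the machine from there on. In particular, at every $\gamma>1/\beta$ at least one copy has started.

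*The output.* Let $H_\nu$ be the first signal of the halting triple of copy $\nu$. Let $R_\nu$ be the sum of the first signals of all its other triples, including those inside the tests. Add a unit with form $4s_A-s_B$. Its signal $s_0$ is positive for $\gamma\le1/\beta$ and zero for large $\gamma$. Put

$$b'=s_0+R_1+R_2-H_1-H_2,\qquad b''=s_0+R_1+R_2-H_1+H_2.$$

At $x'$, let control $0$ use $\Pi(-\kappa b')$ and control $1$ use $\Pi(\kappa b')$. By (15), only control $0$ is $\gamma$-optimal if $b'(s(\beta\gamma))>0$, and only control $1$ if it is negative. Define $x''$ in the same way from $b''$.

If the machine does not halt, then $H_1=H_2=0$, and both forms are positive for every $\gamma$. If it halts, then for large $\gamma$ we have $s_0=R_1=R_2=0$ and $H_1+H_2>0$, so $b'<0$. In that case $b''$ is eventually negative along a progression that misses $I_2$, and eventually positive along one that misses $I_1$. The number of states depends on neither $N$ nor $\beta$. □

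The stationary formulations in the generalized framework of [CM99] behave differently. Their optimality equation is

$$h(x)=\min_u\Big\{c(x,u)+\frac{\beta'}\gamma\log\sum_yP_{xy}(u)\,e^{\gamma\beta''h(y)}\Big\},\qquad\beta',\beta''>0,\quad\beta'\beta''<1.$$

It is a contraction, so it has a unique solution. With $z=e^{\gamma\beta''}$ and $v_x=z^{h(x)}$, it becomes

$$v_x=\min_u\;z^{c(x,u)}\Big(\sum_yP_{xy}(u)v_y\Big)^{\beta'\beta''}.$$

For rational data this condition is semialgebraic. By quantifier elimination [Tar51], the set of $z>1$ for which a given control is optimal is a computable finite union of points and intervals. Hence both limits of the sets of optimal controls exist and are computable. Theorem 5 shows that the classical discounted criterion lacks this property.

## 6 Examples

### 6.1 Machine Replacement

Consider the fully observed machine of [CM99], under the criterion (1) with $\beta=1/2$. A working machine (state $0$) costs nothing to keep and fails with probability $1/2$. A failed machine (state $1$) costs $3$ to keep and stays failed. A repair costs $5$ and leads to state $0$.

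The first step of (11) gives $m_1=(2,6)$. It eliminates repair in state $0$ with gap $4$, and leaves both controls tied in state $1$. The second step gives $m_2=(36/7,\,36)$ and eliminates repair in state $1$ with gap $2/7$. Thus $j^\star=2$, and the stationary tail never repairs. Equation (12) gives the conservative certificate $\gamma_0=1/10500$.

### 6.2 Permanent and Long Ties

Let $\beta=1/2$. Independent fair choices from $\{0,3\}$, $\{0,1\}$ and $\{1,3\}$ give total costs that are uniform on $[0,6]$, $[0,2]$ and $[2,6]$, respectively. So the first stream has the same cost distribution as a lottery between the other two with probabilities $1/3$ and $2/3$. The cost sequences have different distributions. Hence (I) cannot be dropped from Theorem 2, and comparing cost sequences is not a complete stopping test.

Ties can also last long and then break. Consider chains with $r\ge2$ states, distinct costs satisfying (I), and a fixed initial state. The strictly positive transition matrices form an open set of dimension $r(r-1)$, on which the cost distribution is injective by Theorem 2. The first $r(r-1)-1$ moments are continuous functions of the matrix, so by invariance of domain they agree for two distinct matrices. Taking the disjoint union, we see that the bound in Theorem 1 must grow at least quadratically in $n$.

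### 6.3 Partial Observations

With partial observations, no fixed number of moments settles all ties. Let a system draw fair bits, each of which is also the current cost, and keep their parity in a hidden state. After each bit it stops with probability $1/2$, and only the stopping is observed. The controller then guesses the parity and pays $1$ for a wrong guess. Changing the guess made after $k$ bits changes $E[e^{\gamma C}]$ by

$$\pm\,4^{-k}\prod_{l=0}^{k}\big(e^{\gamma\beta^l}-1\big).$$

This is nonzero for every $\gamma>0$, but vanishes to order $k+1$ at $0$. Thus a single finite model has decisions that first affect moments of arbitrarily high order.

## 7 Conclusions

For fully observed finite MDPs with rational data, the stationary tail of a discounted risk-sensitive optimal policy and a turnpike can be computed, while the large-risk limit of the optimal controls cannot. The positive result rests on a study of equal cost distributions in finite Markov chains. This gave a uniform bound on the number of moments, identifiability of the cost sequence under condition (I), and a pseudo-polynomial test for integer costs and rational data. Two questions remain open. The first is whether the number of moments needed, which lies between order $n^2$ and $3^{n^2}$, is polynomial. The second is whether Corollary 1 holds without exceptional risk parameters.
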